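\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PC}{\mathrm{PC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\title{When Can Cache Replace Depth?\\
\large Tight Tradeoffs for Pointer Chasing in KV-Compressed Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many layers does a Transformer need to follow $k$ pointers among $n\ge 4k$ tokens, if each layer attends to a shared key--value (KV) cache of $s$ tokens? \citet{Wang2026} proved a lower bound of order $\max\{k/s,B\}$, where $B$ is the number of layers needed to transmit one pointer, and conjectured that the two terms multiply. We determine the optimal depth and settle the conjecture.

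\emph{(1) Tight depth--cache tradeoff.} Once a token can store a few pointers, the optimal depth is $\Theta(\min\{k,n/s\})$, and it is exactly $k$ whenever $s\le n/(3k)$. The lower bound holds at every width and precision. It does not require locality: the controller may score all tokens, cached or not, and keep the top $s$.

\emph{(2) Tight error behavior.} The same tradeoff holds on a uniformly random permutation. For $s\ge2$ and $1\le d\le k/3$, the best success probability with $k-d$ layers is $\Theta(\min\{1,k^2s/(dn)\})$.

\emph{(3) The product conjecture.} As stated, the conjecture holds for a degenerate reason: every correct model has $B=1$. With a wide residual stream and narrow attention, $B$ can be large. The product bound then fails for controllers that read residual states. It holds, for every $s$, for controllers that read only cached keys and values.
\end{abstract}

\section{Introduction}

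Many methods for long-context inference let attention see only a small, adaptively chosen set of tokens \citep{Zhang2023,Tang2024}. With full attention, a chain of $k$ references can be resolved in $O(\log k)$ layers \citep{Sanford2024}. With one visible token per layer, it can be resolved in $k$ layers. We ask what happens in between: \emph{how large must the cache be before it saves any depth?}

\citet{Wang2026} introduced a model for this question. Each layer has $H$ heads of dimension $m$ and precision $p$, and all tokens attend to one set of at most $s$ positions. A local controller chooses this set from the states of the tokens it has already cached. Writing $B=\lceil\log_2 n/(Hmp)\rceil$, Wang proves that the depth is $\Omega(\max\{k/s,B\})$ and conjectures that it is $\Omega(\lceil k/s\rceil B)$ for $s\le\sqrt n/4$. The same paper shows that a class of counting arguments cannot improve on $k/s$ at realistic widths, and asks for a way past that barrier.

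We show that the right quantity is $\min\{k,n/s\}$. For $k=s=\lfloor\sqrt n/4\rfloor$ and realistic widths, this raises the lower bound from a constant to exactly $k$. A cache with room for $s$ links of the chain does not help, because the controller cannot tell which links those are until it has read a constant fraction of the input.

For local controllers that never err, this follows by viewing a layer as a round of parallel queries, where the corresponding bound is known. Our results go further in three ways. The controller may rank \emph{all} tokens by content, so that even the absence of a token from the cache carries information. The model may err. Finally, attention may be too narrow to carry a pointer.

\paragraph{Contributions.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{Tight tradeoff (Theorem~\ref{thm:main}).} The optimal depth lies between $\min\{k,(n-k-1)/(2s)\}$ and $\min\{k,\lceil n/s\rceil+1\}$, for both local and score-based controllers.
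\item \textbf{Tight success probability (Theorem~\ref{thm:average}).} We bound the probability that any such model is correct on a random permutation, and match the bound up to a constant factor.
\item \textbf{Sum or product (Theorem~\ref{thm:product}).} Under narrow attention the two costs add for local controllers. They multiply for controllers that see only keys and values.
\end{enumerate}

\paragraph{Relation to prior work.}
\citet[Appendix~C]{CGV2024} study pointer chasing with $s$ ordinary queries per round. They prove lower bounds of $\Omega(\min\{k,n/s\})$ rounds for deterministic algorithms and $\Omega(\min\{k,n/(sk)\})$ for randomized ones. Theorem~\ref{thm:average} removes the factor $k$ from the second bound, and does so for stronger queries. These queries are a batched form of the assignment queries of \citet{BKS2025}, who introduced them for one-layer hard-attention decoders. They show that $k$-fold composition has $H$-head rank $k$ when $n$ is sufficiently large. We find this rank up to a constant factor for all $H$ and all $n\ge4k$, also with bounded error. Theorem~\ref{thm:main} also shows that the windowed-doubling upper bound of \citet{Wang2026} cannot hold for local controllers (Remark~\ref{rmk:source}).

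\section{Setup}

Throughout, $\log$ is to base $2$, $k\ge1$, $n\ge4k$ and $1\le s\le n$.

\begin{definition}[Pointer chasing]
The input of $\PC_{n,k}$ is a permutation $\pi$ of $[n]$. Put $z_t=\pi^t(1)$. The required output is $z_k$.
\end{definition}

\begin{definition}[Cache-Transformer]\label{def:model}
There are input tokens $1,\dots,n$ and a query token $0$. The initial state $X_i^{(0)}$ of an input token is a function of $(i,\pi(i))$, and $X_0^{(0)}$ is constant. In layer $\ell=1,\dots,L$, a controller selects a cache $S^{(\ell)}\subseteq\{0,\dots,n\}$ of size at most $s$, and
\[
 X_i^{(\ell)}=\Phi_\ell\Bigl(i,\;X_i^{(\ell-1)},\;\bigl(j,X_j^{(\ell-1)}\bigr)_{j\in S^{(\ell)}}\Bigr).
\]
The output is a function of $X_0^{(L)}$. The state space and the maps $\Phi_\ell$ are arbitrary. The model \emph{solves} $\PC_{n,k}$ if it is correct on every permutation.
\end{definition}

We call the model of \citet{Wang2026} \emph{standard}. It is the special case in which $\Phi_\ell$ consists of $H$ softmax heads, a residual connection and an arbitrary tokenwise map, and in which states, keys, values and head outputs have $m$ coordinates of $p$ bits each. Our lower bounds hold for Definition~\ref{def:model}, so they allow any width, precision or mask. Our constructions work whether or not uncached input tokens are updated.

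\begin{definition}[Controllers]\label{def:controller}
The \emph{view} before layer $\ell$ consists of the earlier caches and of all states, up to layer $\ell-1$, of the query token and of the tokens cached so far.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item A \emph{local} controller chooses $S^{(\ell)}$ as a function of the view.
\item A \emph{scoring} controller chooses, as a function of the view, real-valued functions $g_a$ and positive integer quotas $s_a$ with $\sum_a s_a\le s$. The cache is the union over $a$ of the $s_a$ positions $i$ with the largest scores $g_a(i,X_i^{(\ell-1)})$. Ties favor smaller positions.
\end{itemize}
\end{definition}

Wang's locality-respecting controllers are the local ones that use only the latest states. The local controllers we construct for the standard model, and for Theorem~\ref{thm:product}(i), are of this kind. A local controller is a scoring controller: use the indicator of the desired cache as the score. Scoring controllers can also search by content, for example for the token that points to a given position. Several quotas model per-head budgets.

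\begin{definition}[Narrow attention]\label{def:narrow}
Let $b\ge1$ be an integer. A Cache-Transformer has \emph{bandwidth} $b$ if the following hold in each layer.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Each cached token $j$ publishes an \emph{entry} $\kappa_j\in\{0,1\}^{2b}$ computed from its position and state. The map $\Phi_\ell$ sees the cache only through the list $(j,\kappa_j)_{j\in S^{(\ell)}}$.
\item Given its old state, the new state of the query token takes at most $2^b$ values.
\end{enumerate}
The sequence of lists is the \emph{transcript}. A controller is \emph{cache-reading} if each cache is a function of the preceding transcript. We write $B=\lceil(\log n)/b\rceil$.
\end{definition}

A standard model has bandwidth $b=Hmp$, an entry being a token's keys and values. This remains true if the residual stream is widened and the heads are not. The transcript determines the query's state, so controllers that look only at the query token are cache-reading. Cache-reading controllers are local.

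\section{Main Results}

This section states the three theorems and their consequences. Section~\ref{sec:proofs} proves them in the same order.

\subsection{The depth--cache tradeoff}

\begin{theorem}[Tight tradeoff]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item Every Cache-Transformer with a scoring controller that solves $\PC_{n,k}$ has
\[
 L\;\ge\;\min\Bigl\{k,\frac{n-k-1}{2s}\Bigr\}\;\ge\;\min\Bigl\{k,\frac n{4s}\Bigr\}.
\]
\item If $m\ge3\lceil\log(n+1)/p\rceil$, a standard single-head model with a local controller solves $\PC_{n,k}$ with $L=\min\{k,\lceil n/s\rceil+1\}$.
\end{enumerate}
Thus the optimal depth is $\Theta(\min\{k,n/s\})$, and it equals $k$ if $3ks\le n$.
\end{theorem}

\begin{corollary}[Minimum cache]
At the width in Theorem~\ref{thm:main}(ii), the least cache size that permits depth $L$ is $1$ for $L\ge k$, and is $\Theta(n/L)$ for $2\le L<k$.
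\end{corollary}

Indeed, for $L<k$ part (i) forces $s\ge n/(4L)$, and part (ii) applies with $s=\lceil n/(L-1)\rceil$.

\begin{remark}[Consequences for the earlier bounds]\label{rmk:source}
Theorem~\ref{thm:main} answers Open Problems 3 and 5 of \citet{Wang2026}, on passing $k/s$ and on closing the gap between the bounds. It also corrects Theorem~3.2 there. That theorem, whose construction is said to be local, gives depth $O(\log n)$ for $k=s=\lfloor\sqrt n/4\rfloor$ and $mp\ge\log n$, where depth $k$ is necessary. Doubling within a window presupposes that the positions in the window are already known.

Some restriction on the controller is needed. One that computes an arbitrary function of all states can cache $z_{k-1}$ at once, and then one layer suffices. So the answer to Open Problem~4, on fully unrestricted controllers, is negative.
\end{remark}

\subsection{Error behavior on random inputs}

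\begin{theorem}[Success probability]\label{thm:average}
Let $\pi$ be uniformly random.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item Every Cache-Transformer with a scoring controller and depth $1\le L<k$, randomized or not, satisfies
\[
 \Pr[\text{output}=z_k]\;\le\;\frac{342\,Lks}{(k-L)\,n}+\frac{11\sqrt k}{n}.
\]
\item Let $s\ge2$ and $1\le d\le k/3$. At the width in Theorem~\ref{thm:main}(ii), a standard model with a local controller and depth $k-d$ succeeds with probability at least $\frac34\bigl(1-e^{-k^2s/(48dn)}\bigr)$.
\end{enumerate}
In the range of (ii), the optimal success probability is therefore $\Theta(\min\{1,k^2s/(dn)\})$.
\end{theorem}

By (i), constant success probability requires depth $\Omega(\min\{k,n/s\})$ as $n\to\infty$. If $ks=o(n)$, it requires depth $(1-o(1))k$.

\subsection{The product conjecture}

In a standard model the output is decoded from one state of $mp$ bits, and $z_k$ takes all $n$ values. Hence $mp\ge\log n$ and $B=1$. Theorem~\ref{thm:main} gives $L\ge k/s$, so Conjecture~3.1 of \citet{Wang2026} holds as stated, with constant $1$ and for all $s$. This says nothing about the interaction of cache and bandwidth that the conjecture was meant to capture. For that, tokens must be able to store more than attention transmits, as in Definition~\ref{def:narrow}.

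\begin{theorem}[Sum or product]\label{thm:product}
Consider models of bandwidth $b$ that solve $\PC_{n,k}$.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item With local or with scoring controllers, the optimal depth is $\Theta(\min\{k,n/s\}+B)$.
\item With a cache-reading controller,
\[
 L\;\ge\;c\Bigl\lceil\frac ks\Bigr\rceil B
 \qquad\text{and}\qquad
 L\;\ge\;\min\Bigl\{kB_0,\frac n{4s}\Bigr\},
\]
where $c>0$ is an absolute constant and $B_0=\max\bigl\{1,\bigl\lceil\frac{1}{2b}\log\frac{n}{8s}\bigr\rceil\bigr\}$. Such a controller can achieve depth $B\min\{k,\lceil n/s\rceil+1\}$.
\end{enumerate}
\end{theorem}

For $s=b=1$ and $k=\lfloor\log n\rfloor$, part (i) gives depth $O(\log n)$, while the product is $\Theta(\log^2n)$. Part (ii) proves the product bound with no restriction on $s$, and shows that it is tight when $s=O(1)$ or $k=\Theta(n)$. When $s\le n^{1-\varepsilon}$ and $ksB\le n$, it gives optimal depth $\Theta_\varepsilon(kB)$, with no division by $s$.

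\section{Proofs}\label{sec:proofs}

\subsection{From layers to ranking queries}

A \emph{cell} is a pair $(i,j)\in[n]^2$, in row $i$ and column $j$. We also regard it as an edge $i\to j$, and we identify $\pi$ with its $n$ cells. A \emph{partial permutation} $M$ is a set of cells in distinct rows and distinct columns; it always extends to a permutation. A row or column is \emph{free} if it contains no cell of $M$. A vertex is \emph{fresh} if it differs from $1$ and both its row and its column are free.

A \emph{ranking algorithm} works in rounds. In each round it uses the earlier answers to choose linear orders $\prec_a$ on $[n]^2$ and quotas $s_a$ with $\sum_as_a\le s$. For each $a$, it receives the first $s_a$ cells of $\pi$ in the order $\prec_a$. Its output is a function of the answers.

\begin{lemma}[Simulation]\label{lem:sim}
For every depth-$L$ Cache-Transformer with a scoring controller, some $L$-round ranking algorithm has the same output on every input.
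\end{lemma}

\begin{proof}
We maintain that the answers of the first $\ell$ rounds determine the first $\ell$ caches, the pointers of the input tokens in them, and, for each $t\le\ell$, the state $X_0^{(t)}$ and a map $\xi_t$ on cells such that
\[
 X_i^{(t)}=\xi_t(i,\pi(i))\qquad\text{for all }i\in[n].
\]
For $\ell=0$, take the embedding as $\xi_0$.

The data for $\ell$ determine the view, and hence the next scores $g_a$ and quotas $s_a$. Order the cells by decreasing $g_a(i,\xi_\ell(i,j))$, breaking ties lexicographically. The answer lists the $s_a$ best input tokens with their pointers. The score of token $0$ is known. So the answers determine $S^{(\ell+1)}$ and the tuple $C=(j,X_j^{(\ell)})_{j\in S^{(\ell+1)}}$. This gives $X_0^{(\ell+1)}$, and we put $\xi_{\ell+1}(i,j)=\Phi_{\ell+1}(i,\xi_\ell(i,j),C)$.
\end{proof}

The orders of a round are fixed before any of them is answered. We may therefore postpone one row, the current end of the chain, until the rest of the round has been settled.

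\begin{lemma}[Postponing a row]\label{lem:postpone}
Let $M\subseteq\pi$ contain the cell of $\pi$ in row $h$. Let $P$ be a prefix of $\prec_a$ that contains at least $s_a$ cells of $M$ or is all of $[n]^2$. If every cell of $\pi\cap P$ outside row $h$ lies in $M$, then the answer to $\prec_a$ consists of the first $s_a$ cells of $M$.
\end{lemma}

\begin{proof}
We have $\pi\cap P=M\cap P$, and this set contains the first $s_a$ cells of $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Lower bound]
Suppose that $L<k$ and $2Ls\le n-k-2$. We show that every $L$-round ranking algorithm errs. Starting from $M=\emptyset$, we build a partial permutation such that after $\ell$ rounds:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item all permutations extending $M$ give the same answers so far;
\item $M$ contains a path of $\ell$ edges from $1$ to a vertex $h$ whose row is free;
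\item at most $1+\ell(2s+1)$ vertices are not fresh.
\end{enumerate}

In the next round, scan the orders one after another, skipping all cells in row $h$. \emph{Accept} a cell if it is already in $M$, or if its row and column are both free; in the second case add it to $M$. Stop scanning $\prec_a$ after $s_a$ acceptances or at the end of the order. When all scans are done, choose a fresh vertex $v$ and add $(h,v)$ to $M$. Such a vertex exists because $1+L(2s+1)<n$.

Properties (b) and (c) persist, with $v$ as the new $h$. For (a), let $\pi$ extend the new $M$. Each scanned cell of $\pi$ outside the skipped row was compatible with $M$ when it was reached, because $M\subseteq\pi$ at all times. It was therefore accepted. By Lemma~\ref{lem:postpone}, the answers depend only on $M$.

After $L$ rounds, at least $n-1-L(2s+1)\ge k-L+1$ vertices are fresh. So the path can be continued through $k-L\ge1$ fresh vertices in two ways with different endpoints. Complete both to permutations. They have different values of $z_k$ and, by (a), the same output.

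Hence $L\ge k$ or $2Ls\ge n-k-1$. The second inequality in (i) holds because $k+1\le n/2$. If $3ks\le n$, then $(n-k-1)/(2s)>k-1$, so $L\ge k$.
\end{proof}

\begin{proof}[Upper bound]
Let coordinates range over $\{0,\dots,2^p-1\}$, and divide a state into three registers, each holding a number in $\{0,\dots,n\}$. Token $i$ starts as $(i,\pi(i),0)$ and the query as $(0,1,0)$.

A \emph{read} of position $u$ is a layer with cache $\{u\}$, value map $(x,y,w)\mapsto(0,0,y)$ and identity output map. Softmax over one key has weight $1$, so after the residual connection an attending token holds $(x,y,\pi(u))$. The tokenwise map turns this into $(0,\pi(u),0)$ if $x=0$, and into $(x,y,0)$ otherwise. Thus a read copies $\pi(u)$ to the query and changes nothing else. Reading $z_0,\dots,z_{k-1}$ in turn takes $k$ layers.

An \emph{idle} layer has zero value map and changes no state, but its cached tokens enter the controller's view. In $\lceil n/s\rceil$ idle layers the controller can cache every input token. It then knows $z_{k-1}$, and one read finishes the computation.
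\end{proof}

\subsection{Random permutations with excluded cells}

A ranking query reveals few cells of $\pi$, but it can exclude many. We need to know how these exclusions affect the conditional distribution.

For a partial permutation $M$ and a set of cells $F$, let $\cP(M,F)$ be the set of permutations that contain $M$ and avoid $F$. Call $(M,F)$ \emph{regular} if $\cP(M,F)\neq\emptyset$, $|M|\le n/8$, and every row and every column contains at most $n/8$ cells of $F$. A cell is \emph{open} if it is not in $F$ and its row and column are free. The next lemma uses the standard switching method of double counting.

\begin{lemma}[Near-uniformity]\label{lem:switch}
Let $n\ge16$, let $(M,F)$ be regular, and let $\pi$ be uniform on $\cP(M,F)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Every open cell lies in $\pi$ with probability between $1/(2n)$ and $2/n$.
\item If row $h$ is free, $y\in[n]$ and $1\le r\le k$, then $\Pr[\pi^r(h)=y]\le11\sqrt k/n$.
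\end{enumerate}
\end{lemma}

\begin{proof}
Given $\pi\in\cP(M,F)$, call a free row $u$ a \emph{partner} of a cell $(i,j)$ if $(i,\pi(u))\notin F$ and $(u,j)\notin F$. By regularity, every cell has at least $5n/8$ partners.

(a) Let $(i,j)$ be open and put $\rho=\Pr[\pi(i)=j]$. If $\pi(i)=j$, exchange the values in row $i$ and in a partner $u$ of $(i,j)$. The result $\pi'$ lies in $\cP(M,F)$. It determines $u=\pi'^{-1}(j)$, and hence $\pi$. Therefore $\rho\cdot5n/8\le1$.

If $\pi(i)\ne j$, the row $w=\pi^{-1}(j)$ is free. Choose a partner $u\notin\{i,w\}$ of $(w,\pi(i))$, in at least $5n/8-2\ge n/2$ ways. Change three values by setting
\[
 \pi'(i)=j,\qquad \pi'(w)=\pi(u),\qquad \pi'(u)=\pi(i).
\]
Then $\pi'\in\cP(M,F)$, and $(\pi',w,u)$ determines $\pi$. Therefore $(1-\rho)n/2\le\rho\,n(n-1)$, which gives $\rho\ge1/(2n-1)$.

(b) Suppose that $\pi^r(h)=y$. Choose a partner $u$ of $(h,\pi(h))$ outside $\{h,\pi(h),\dots,\pi^{r-1}(h)\}$, in at least $5n/8-k\ge3n/8$ ways. Exchanging the values in rows $h$ and $u$ gives $\pi'\in\cP(M,F)$. Since $(\pi',u)$ determines $\pi$, it remains to count the possible $u$ for a given $\pi'$.

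Let $c$ be the length of the $\pi$-cycle through $h$. For $1\le j<\min\{c,r\}$ we have $\pi^j(h)\notin\{h,u\}$. Hence
\[
 \pi'^{\,j}(u)=\pi^j(h)\qquad\text{for }1\le j\le\min\{c,r\}.
\]
If $c\ge r$, then $u=\pi'^{-r}(y)$. If $c<r$, then $u=\pi'^{-c}(h)$, and $y=\pi^j(h)$ for some $1\le j\le c$ with $j\equiv r\pmod c$. In this case the least $\delta\ge0$ with $\pi'^{\,\delta}(y)=h$ equals $c-j$. So $c$ divides $r+\delta$, a positive integer below $2k$ that is determined by $\pi'$. This leaves at most $2\sqrt{2k}$ values of $c$.

In total there are at most $1+2\sqrt{2k}\le4\sqrt k$ values of $u$. The probability is thus at most $4\sqrt k/(3n/8)\le11\sqrt k/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}

\begin{proof}[Proof of (i)]
By fixing the random bits and applying Lemma~\ref{lem:sim}, it suffices to treat a deterministic ranking algorithm. We may assume $n>342$, since otherwise the bound is at least $1$. Put $\theta=\lfloor n/8\rfloor\ge n/9$.

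\emph{Step 1: an exploration of $\pi$.} Start with $M=F=\emptyset$. To \emph{test} an open cell is to add it to $M$ if it lies in $\pi$, and to $F$ otherwise. To \emph{expose} a free row or column is to add its cell of $\pi$ to $M$. The \emph{head} $h$ is the last vertex of the maximal path in $M$ that starts at $1$. We process each round in two phases.
\begin{enumerate}[label=(\Roman*),itemsep=2pt,topsep=2pt]
\item Scan each order $\prec_a$, skipping row $h$ and testing each cell that is open when it is reached. Stop once $s_a$ of the scanned cells lie in $M$, or at the end of the order. After each failed test, expose the row of the tested cell if it now contains $\theta$ cells of $F$, and do the same for its column.
\item Expose row $h$.
\end{enumerate}
The exploration \emph{aborts} as soon as $|M|>n/8$, or a column exposure finds a cell in row $h$, or phase (II) closes a cycle. In particular, the head does not move during phase (I) unless we abort.

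A cell that is neither open nor in $M$ is not in $\pi$. So every scanned cell of $\pi$ outside row $h$ ends up in $M$. By Lemma~\ref{lem:postpone}, a completed round determines the algorithm's answers, and hence its next orders.

An exposed row or column is never tested again, so none contains more than $\theta$ cells of $F$. Thus $(M,F)$ is regular until we abort. Moreover, the permutations consistent with the history of the exploration are exactly those in $\cP(M,F)$. Lemma~\ref{lem:switch} therefore applies to every operation, conditionally on the history.

\emph{Step 2: the exploration is small.} At most $Ls$ tests succeed, and each test succeeds with conditional probability at least $1/(2n)$. The expected number of tests is therefore at most $2nLs$. Each row exposed in phase (I) contains $\theta$ failed tests, so the expected number of such rows is at most $2nLs/\theta\le18Ls$. The same holds for columns. The final value $M_*$ of $M$ satisfies
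\begin{equation}\label{eq:size}
 \E|M_*|\le Ls+36Ls+L\le38Ls.
\end{equation}

By Markov's inequality, the first kind of abort has probability at most $304Ls/n$. A column exposure finds row $h$ with conditional probability at most $2/n$, so the second kind has probability at most $36Ls/n$. In phase (II), only one free column closes a cycle, namely the first vertex of the maximal path that ends at $h$. So the third kind has probability at most $2L/n$. Altogether,
\begin{equation}\label{eq:abort}
 \Pr[\text{abort}]\le342Ls/n.
\end{equation}

\emph{Step 3: the head advances slowly.} At the start of phase (II), for each free column $j$, let $\lambda(j)$ be the number of edges on the maximal path in $M$ that starts at $j$. These paths are disjoint, so $\sum_j\lambda(j)\le|M|$. By Lemma~\ref{lem:switch}(a), the conditional expectation of $\lambda(\pi(h))$ is at most $2|M|/n$. Let $D$ be the sum of $\lambda(\pi(h))$ over all executions of phase (II). By \eqref{eq:size}, $\E D\le76L^2s/n$, and so
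\begin{equation}\label{eq:jump}
 \Pr[D\ge k-L]\le\frac{76L^2s}{(k-L)n}.
\end{equation}
Unless it aborts, phase (II) advances the head by $1+\lambda(\pi(h))$ steps. After $L$ completed rounds the head is therefore $z_{L+D}$.

\emph{Step 4: guessing fails.} Condition on a complete history with no abort and with $D<k-L$. It fixes the output $y$. The row of the head $h$ is free, and $z_k=\pi^{k-L-D}(h)$. By Lemma~\ref{lem:switch}(b), the output is correct with probability at most $11\sqrt k/n$. Adding \eqref{eq:abort} and \eqref{eq:jump}, and using $1+L/(k-L)=k/(k-L)$, proves (i).
\end{proof}

The matching construction prefetches paths in the hope that the chain will enter one. \citet{NW1993} use the same idea with single pointers to save one round of communication.

\begin{proof}[Proof of (ii)]
Put $k_1=\lceil k/3\rceil\ge d$ and $I=\{k_1,\dots,k-d-1\}$. Since $k\ge3$, we have $|I|\ge k-\lfloor k/3\rfloor-\lceil k/3\rceil\ge k/4$. Fix $W\subseteq[n]\setminus\{1\}$ with
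\[
 |W|=\min\bigl\{n-1,\,(s-1)\lfloor k_1/d\rfloor\bigr\}\ge\min\{n-1,\,sk/(12d)\}.
\]
The first $k-d-1$ layers are idle. In each of them, one slot caches the earliest chain vertex that has not yet been cached, if there is one. During the first $k_1$ layers, the other $s-1$ slots cache $w,\pi(w),\dots,\pi^{d-1}(w)$ for every $w\in W$, using one slot for $d$ layers per vertex $w$. The last layer reads $z_{k-1}$ if the controller knows it.

Suppose that $z_t\in W$ for some $t\in I$. After layer $t$, all of $z_0,\dots,z_{t+d-1}$ have been cached, so $z_{t+d}$ is known. After layer $k-d-1$ the controller then knows $z_{k-1}$, and the output is correct.

The cycle through $1$ is longer than $k$ with probability $1-k/n\ge3/4$. Given this, $(z_1,\dots,z_k)$ is a uniform sequence of distinct elements of $[n]\setminus\{1\}$. It avoids $W$ at all indices in $I$ with probability at most $(1-|W|/(n-1))^{|I|}\le e^{-k^2s/(48dn)}$.
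\end{proof}

For $L=k-d$, the bound in (i) is at most $353k^2s/(dn)$. This gives the last assertion of the theorem.

\subsection{Narrow attention: the cost of a hop}

In this subsection and the next, fix a model of bandwidth $b$ with a cache-reading controller that solves $\PC_{n,k}$.

\begin{lemma}[Per-hop cost]\label{lem:hop}
$L\ge\min\{kB_0,\,n/(4s)\}$.
\end{lemma}

\begin{proof}
If $s\ge n/8$, then $B_0=1$ and Theorem~\ref{thm:main} applies. So let $s<n/8$, which gives $2^{2b(B_0-1)}<n/(8s)$. Suppose that $L<kB_0$ and $Ls<n/4$. We will run the model on arbitrary functions $[n]\to[n]$, extending its rules in any admissible way where necessary.

Form $k-1$ consecutive blocks of $B_0$ layers, omitting any layers beyond $L$. After $t$ blocks we will have a partial permutation $M$ such that all functions extending $M$ have the same transcript so far. It will consist of a path of $t$ edges from $1$ to a vertex $h$, together with loops at some positions that have been cached. Since $k+Ls<n/2$, more than $n/2$ vertices are always fresh. Initially $M=\emptyset$ and $h=1$.

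Consider the next block. For $v\in[n]$, let $f_v$ extend $M$ by $f_v(h)=v$ and by loops at all fresh vertices. On these inputs, the transcript so far determines the state of every token other than $h$. It therefore determines the next list, apart from the $2b$-bit entry of $h$. As $v$ varies, the $j$th layer of the block thus has at most $2^{2b(j-1)}$ possible caches. The union $U$ of all these caches over the block satisfies
\[
 |U|\le s\sum_{j=1}^{B_0}2^{2b(j-1)}\le2s\cdot2^{2b(B_0-1)}<n/4.
\]
Choose a fresh $v\notin U$. Add to $M$ the edge $(h,v)$ and a loop at each fresh vertex cached during this block on input $f_v$. No loop is placed at $v$, so $M$ has the required form. Every function extending the new $M$ agrees with $f_v$ at all input positions cached in the block. It therefore has the same transcript through the block.

After $k-1$ blocks, at most $B_0-1$ layers remain. Over the permutations extending $M$, the final state of the query takes at most $2^{b(B_0-1)}<n/8$ values. But $z_k=\pi(h)$ can be any fresh vertex, a contradiction.
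\end{proof}

\subsection{Narrow attention: counting transcripts}

Lemma~\ref{lem:hop} stops at $n/(4s)$, which is below the product bound when $k$ is close to $n$. For long chains we show that the transcript must contain $\Omega(k\log k)$ bits. We use the following form of the counting method of \citet{KW1982}.

\begin{lemma}[{\citealp[Lemma~1]{Samotij2015}}]\label{lem:kw}
Let $G$ be a graph on $\nu$ vertices. Let the integer $q$ and the reals $R$ and $\beta\in[0,1]$ satisfy $R\ge e^{-\beta q}\nu$. Suppose that every vertex set $U$ with $|U|\ge R$ spans at least $\beta\binom{|U|}2$ edges. Then for every integer $r\ge q$, the graph has at most $\binom\nu q\binom R{r-q}$ independent sets of size $r$.
\end{lemma}

\begin{lemma}[Total cost]\label{lem:total}
If $k$ exceeds an absolute constant, then $2bsL\ge\frac17k\log k$.
\end{lemma}

\begin{proof}
Each cache is determined by the preceding transcript, so there are at most $2^{2bsL}$ transcripts. For a transcript $\tau$ that occurs, let $A_\tau$ be the set of cells $(i,j)$ with the following property: token $i$, started with pointer $j$ and updated with the lists in $\tau$, produces the recorded entry whenever $\tau$ has it in the cache. By induction on the layers, $\pi$ has transcript $\tau$ if and only if $\pi\subseteq A_\tau$. All such permutations have the same output.

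Put $N=k+1$ and $r=\lceil N/2\rceil$. Let $G_\tau$ be the graph on $A_\tau\cap[N]^2$ in which distinct cells $(i,j)$ and $(i',j')$ are adjacent if $(i,j')$ and $(i',j)$ both lie in $A_\tau$.

\emph{Step 1: chains give independent sets.} Let $\pi$ consist of one cycle $(z_0,\dots,z_k)$ on $[N]$ and of fixed points elsewhere, and let $\tau$ be its transcript. We claim that the cells $(z_i,z_{i+1})$, $0\le i<r$, are independent in $G_\tau$.

Suppose that those with indices $i<j$ are adjacent. Exchanging the values in rows $z_i$ and $z_j$ gives a permutation $\pi'\subseteq A_\tau$. Its cycle through $1$ is $(z_0,\dots,z_i,z_{j+1},\dots,z_k)$, of length $N'=N-(j-i)$. Correctness forces $\pi'^{\,k}(1)=z_k$. As $z_k$ is the last vertex of this cycle, $N'$ must divide $k+1=N$. But $N/2<N'<N$, which proves the claim.

As $\pi$ varies, we obtain $k(k-1)\cdots(k-r+1)\ge(N/3)^r$ distinct sets of $r$ cells, each independent in some $G_\tau$.

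\emph{Step 2: each graph has few independent sets.} Let $U$ be a vertex set of $G_\tau$. Let $c_{ii'}$ be the number of columns $j$ with $(i,j),(i',j)\in U$, and let $d_j$ be the number of cells of $U$ in column $j$. The number of quadruples $(i,i',j,j')$ with $\{i,i'\}\times\{j,j'\}\subseteq U$ is
\[
 \sum_{i,i'}c_{ii'}^2\;\ge\;\frac1{N^2}\Bigl(\sum_jd_j^2\Bigr)^2\;\ge\;\frac{|U|^4}{N^4},
\]
by two applications of Cauchy--Schwarz. In each such quadruple, $(i,j)$ and $(i',j')$ are equal or adjacent. Hence $U$ spans at least $\frac12(|U|^4/N^4-|U|)$ edges.

Put $R=\lceil N^{5/3}\rceil$, $\beta=\frac12N^{-2/3}$ and $q=\lceil2N^{2/3}\ln N\rceil$. If $|U|\ge R$, then $U$ spans at least $\beta|U|^2/2$ edges. Also $e^{-\beta q}N^2\le N\le R$, and $q\le r\le R/2$ for large $N$. By Lemma~\ref{lem:kw}, the number of independent $r$-sets in $G_\tau$ is at most
\[
 N^{2q}\binom Rr\le N^{2q}(eR/r)^r\le N^{2q}\bigl(6N^{2/3}\bigr)^r.
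\]

Comparing the two steps gives
\[
 2^{2bsL}\ge N^{-2q}\bigl(N^{1/3}/18\bigr)^r=2^{(1/6-o(1))N\log N}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{proof}
The final state of the query takes at most $2^{bL}$ values, and $z_k$ takes $n$ values. So $L\ge B$ for every controller. This is the output bound of \citet[Proposition~4.4]{Wang2026}.

\emph{Part (i).} The lower bound follows from $L\ge B$ and Theorem~\ref{thm:main}(i). For the upper bound, a local controller finds $z_{k-1}$ in $\min\{k-1,\lceil n/s\rceil\}$ idle layers, either by following the chain or by caching every token. It then performs a \emph{slow read}: it caches $z_{k-1}$ alone for $B$ layers, in each of which that token publishes $b$ further bits of its pointer and the query stores them.

\emph{Part (ii), upper bound.} One option is to make $k$ slow reads. The other is to cache each of $\lceil n/s\rceil$ groups of tokens for $B$ layers, during which they publish their pointers and the query stays unchanged, and then to make one slow read. Both controllers are cache-reading.

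\emph{Part (ii), lower bounds.} The second bound is Lemma~\ref{lem:hop}. For the first, we may assume that $n$ is large, since $L\ge1$ and $c$ can be decreased. If $k\le s$, use $L\ge B$. If $B=1$, use $L\ge\min\{k,n/(4s)\}\ge k/s$. In the remaining case $\lceil k/s\rceil B\le4k\log n/(sb)$, so it suffices to prove
\[
 L\ge\frac{k\log n}{28sb}.
\]
For $k\ge\sqrt n$ this follows from Lemma~\ref{lem:total}. For $s<k<\sqrt n$ we have $n/(8s)\ge n^{1/4}$, so $kB_0\ge k\log n/(8b)$. Also $n/(4s)\ge k\log n/(4s)$. Lemma~\ref{lem:hop} completes the proof.
\end{proof}

\section{Controller Comparison}

Table~\ref{tab:compare} collects the worst-case bounds. Allowing the controller to search by content changes the depth by at most a constant factor. Under narrow attention, what matters is whether it can read more of a token than attention can.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
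Attention & Controller & Lower bound & Upper bound\\
\midrule
Wide & Local or scoring & $\min\{k,n/s\}$ & $\min\{k,n/s\}$\\
Wide & Unrestricted & $1$ & $1$\\
Bandwidth $b$ & Local or scoring & $\min\{k,n/s\}+B$ & $\min\{k,n/s\}+B$\\
Bandwidth $b$ & Cache-reading & $\lceil k/s\rceil B+\min\{kB_0,n/s\}$ & $\min\{k,n/s\}\cdot B$\\
\bottomrule
\end{tabular}
\caption{Depth for $\PC_{n,k}$, up to constant factors. The bound of \citet{Wang2026} for local controllers is $\max\{k/s,B\}$.}
\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Queries and rounds.}
We proved Theorems~\ref{thm:main}(i) and~\ref{thm:average}(i) for ranking algorithms. With $H$ quotas equal to $1$, these are the decision trees that define the $H$-head rank of \citet{BKS2025}. So for $H\le n$ the $H$-head rank of $k$-fold composition is $\Theta(\min\{k,n/H\})$, and it is $k$ once $n\ge\max\{4k,3Hk\}$. An order that lists one row first is an ordinary query. Hence the randomized complexity with $s$ pointer queries per round is $\Theta(\min\{k,n/s\})$. For ordinary queries, the $O(k^2s/n)$ probability of gaining a single step appears in \citet[Lemma~76]{CGV2024}. Steering the chain to an unread position is the usual adversary strategy, and \citet{Huseynzade2025} combines it with identity answers off the chain, as we do in Lemma~\ref{lem:hop}. Merging rounds by collecting every query they might make appears in \citet{CG2017}.

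\paragraph{Communication.}
Round lower bounds for two-party pointer chasing are due to \citet{NW1993}, \citet{Yehudayoff2020}, \citet{MYZ2025} and \citet{Viola2025}, among others. Our exposure of heavily constrained rows and columns resembles the fixing of low-entropy coordinates in the last two papers. Without a limit on rounds, \citet{FORR2025} prove two-party bounds of $\Omega(k\log(n/k))$ with constant error and $\Omega(k\log\log k)$ with zero error. Lemma~\ref{lem:total} concerns the more restrictive setting in which each party holds one pointer. Its exchange of two edges is the crossing argument of distributed computing; see, for example, \citet{ACKL2017}.

\paragraph{Transformer depth and sparse attention.}
\citet{Sanford2024} and \citet{CPW2024} prove depth bounds for full attention at limited width. \citet{Eitan2026} give capacity lower bounds for function composition in hybrid models with sparse memory access. \citet{Ding2026} proves average-case lower bounds, for a different task, when each token selects its own top-scoring keys. That proof also scans position--value pairs in order of score.

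\section{Discussion}

For exact computation, a shared cache saves no layer until its size is of order $n/k$. Beyond that point, the product of depth and cache size is of order $n$. The cache needed for parallel multi-hop reasoning therefore grows linearly with the context length, even when the chain is short.

\paragraph{Limitations and scope.}
As in \citet{Wang2026}, the cache restricts every layer and is shared by all tokens. The bounds do not cover an unrestricted prefill, a separate selection for each token, or merged cache entries. The constructions that use idle layers rely on the controller's unlimited computation, which the model permits. Theorem~\ref{thm:product} is a worst-case statement. Outside the ranges listed after it, the bounds in its part (ii) can differ by a factor of order $B$.

\paragraph{Open problems.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item For cache-reading controllers and $s\le n^{1-\varepsilon}$, is the optimal depth $\Theta(\min\{k,n/s\}B)$ for every $k$?
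\item What is the optimal success probability when $L$ is much smaller than $k$?
\item Which tradeoff holds if a cache entry may summarize many tokens?
\end{enumerate}

\end{document}
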